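\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathtt{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\etal}{\textit{et~al.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{An elementary analysis of $k$-median coresets\\ for the Fr\'echet and Hausdorff distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Nath's theorem that sensitivity sampling yields $\eps$-coresets of size $O\big(\frac{k^3lm^\delta d}{\eps^2}\log\frac{kl}{\eps}\big)$, for every fixed $\delta>0$, for $k$-median clustering under the continuous Fr\'echet, discrete Fr\'echet and Hausdorff distances. Here inputs have at most $m$ vertices in $\reals^d$ and centers have at most $l$. The proof shows that $O\big(\frac{k^2l}{\eps^2}\big(d\log\frac{2k}{\eps}+\log(lm)\big)\big)$ samples already suffice for the same algorithm. It needs no real algebraic geometry, VC theory or chaining. The main idea is to replace the exact predicates for the Fr\'echet distance by the order of equally spaced marks on the edges. After a small perturbation of the center, counting the possible orders amounts to counting the faces of a hyperplane arrangement in dimension $O(l)$.
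\end{abstract}

\section{Introduction}

We revisit coresets for $k$-median clustering of polygonal curves and finite point sets, with centers of bounded complexity. The main theorem of Nath~\cite[Theorem~11]{Nath21} says that a sensitivity sample of size $\Theta\big(\frac{k^3lm^\delta d}{\eps^2}\log\frac{kl}{\eps}\big)$ is an $\eps$-coreset with probability at least $1/2$, however many objects the input has. We prove this from first principles, for the same algorithm and all three distances, and with a smaller sample (Theorem~\ref{thm:main}). Every lemma we use is proved here; the citations serve only to give credit.

\paragraph{Problem definition.}
An \textbf{object} is a polygonal curve or a finite point set in $\reals^d$. The distance $\dist$ is the continuous or discrete Fr\'echet distance for curves, and the Hausdorff distance for point sets. The input is a finite set $P$ of objects with at most $m$ vertices each, with positive weights $\mu(p)$ summing to one. The set $C$ of \textbf{centers} consists of all objects with at most $l$ vertices. The \textbf{$(k,C)$-median} problem asks for a $k$-subset $Q\subseteq C$ minimizing
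\[
\cost(Q)=\sum_{p\in P}\mu(p)\,\dist(p,Q),\qquad\text{where }\dist(p,Q)=\min_{c\in Q}\dist(p,c).
\]
For $\eps\in(0,1)$, objects $p_1,\dots,p_a$ with positive weights $\omega_1,\dots,\omega_a$ form an \textbf{$\eps$-coreset} if $\sum_i\omega_i\dist(p_i,Q)\in(1\pm\eps)\cost(Q)$ for every $k$-subset $Q\subseteq C$.

\paragraph{Challenges and techniques.}
The difficulty is to show that the infinitely many centers behave in only a few different ways on a sample. For the continuous Fr\'echet distance a net of centers does not achieve this, because a vertex of a center can lie anywhere along an arbitrarily long input edge.

The shortest argument we can assemble from the literature has three layers. First, the condition $\dist(p,c)\le r$ is reduced to six kinds of geometric predicates, and a case analysis converts these into signs of polynomials~\cite{DNPP21,CH24,BCDH}. Second, the sign patterns are counted by a theorem of real algebraic geometry such as Warren's~\cite{Warren68}. Third, after weights are inserted into the radii, the resulting VC bound is passed to the Feldman--Langberg framework~\cite{FL11,FSS20}, which in turn rests on a sampling theorem for range spaces.

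We avoid all three layers by determining distances only approximately. We lay rulers along the edges and record the order of their marks. If two centers give the same record, then stretching each edge so that the marks match turns a traversal for one center into a traversal for the other. Comparing marks involves no square roots, and the only comparisons involving two non-adjacent vertices of the center are \emph{linear}. Once each vertex has been moved into a three-dimensional subspace, all comparisons are therefore linear in $O(l)$ monomials, and it remains to count the faces of a hyperplane arrangement. One symmetrization finishes the proof.

\paragraph{Related work.}
Driemel \etal~\cite{DKS16} introduced Fr\'echet clustering with centers of bounded complexity. Nath~\cite{Nath21} analyzed sensitivity sampling for it through the cover codes of Langberg and Schulman~\cite{LS10}. Buchin and Rohde~\cite{BR21} obtained coresets of size logarithmic in $|P|$ from the VC bounds of Driemel \etal~\cite{DNPP21}. Those bounds were improved to $O(dl\log(lm))$ by Cheng and Huang and by Br\"uning and Driemel~\cite{CH24,BCDH}. With this improvement, the ring decomposition of Braverman \etal~\cite{BCJ22} gives size $\tilde O(k^3dl\eps^{-3}\log m)$, and the chaining analysis of Cohen-Addad \etal~\cite{CDRSS25} gives $\tilde O(kdl\eps^{-2}\log m)$. Munteanu \etal~\cite{MRSS26} combine terminal embeddings, an explicit enumeration of centers and chaining to get $\tilde O(kl^2\eps^{-3}\log^2m)$. The last two bounds are better than ours in $k$, and the last is free of $d$. Our aim is a simple proof, although it also has the effect that $d$ and $\log m$ are added rather than multiplied.

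Several of our steps have precedents. Lemma~\ref{lem:marks} is an approximate counterpart of the fact, going back to Alt and Godau~\cite{AG95}, that the Fr\'echet decision problem depends only on the order of the endpoints of free intervals. Lemma~\ref{lem:snap} is a scale-free version of a step of Cheng and Huang~\cite{CH23}, who move the vertices of a center onto segments parallel to input edges. Linearization by monomials is classical~\cite{YY85}, and is applied to Fr\'echet predicates for point location in~\cite{CH24}. The averaging proof of Lemma~\ref{lem:sens} is known, see~\cite{BLK17}. Lemma~\ref{lem:sample} combines symmetrization, Massart's maximal inequality~\cite{Massart00} and a self-bounding step in the manner of Rudelson~\cite{Rudelson99}; see~\cite{AP24,BCPSS24} for related analyses of sensitivity sampling.

Section~\ref{sec:prelim} collects the background and Section~\ref{sec:sens} bounds the sensitivities. Section~\ref{sec:cover} contains the geometric argument, and Section~\ref{sec:coresets} deduces the theorem.

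\section{Preliminaries}
\label{sec:prelim}

Norms are Euclidean and logarithms are natural.

\paragraph{Distances between objects.}
We write every object as a list of vertices, taking a point set in any order, and call the segments between consecutive vertices its edges. A \textbf{correspondence} between two objects is a set of pairs of vertices, one from each object, that covers all their vertices. The \textbf{Hausdorff distance} is the least $r$ for which some correspondence uses only pairs at distance at most $r$. The \textbf{discrete Fr\'echet distance} requires in addition that no two pairs appear in opposite orders on the two curves.

In a \textbf{traversal} of two curves, two walkers move continuously, one on each curve, from its start to its end without going back. The \textbf{continuous Fr\'echet distance} is the infimum of those $r$ for which some traversal keeps the walkers within distance $r$. We use three immediate facts.
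\begin{enumerate}
\item[(F1)] To show that the continuous Fr\'echet distance is at most $r$, it suffices to find a traversal in which the walkers are within distance $r$ whenever one of them is at a vertex. Indeed, finitely many such moments cut the traversal into phases in which each walker stays on one edge. Make the motion uniform in each phase and use the convexity of the norm.
\item[(F2)] For all three distances, each vertex of $c$ is within $\dist(p,c)$ of a point on an edge of $p$.
\item[(F3)] For all three distances, moving each vertex of $c$ by at most $r$ gives an object at distance at most $r$ from $c$. Repeating a vertex changes no distance.
\end{enumerate}

\paragraph{Hyperplane arrangements.}
Signs take values in $\{-,0,+\}$. The following count is classical.

\begin{lemma}
\label{lem:signs}
Any $H$ affine functions on $\reals^D$ have at most $(2H+1)^D$ sign vectors.
\end{lemma}
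\begin{proof}
This is clear if $H=0$ or $D=0$, and we use induction on $H$. The sign vectors of the first $H-1$ functions divide $\reals^D$ into at most $(2H-1)^D$ convex sets. If the last function is constant, it splits none of them. Otherwise it splits only sets that meet its zero hyperplane, each into at most three parts. By induction within that hyperplane, there are at most $(2H-1)^{D-1}$ such sets. Finally, $(2H-1)^D+2(2H-1)^{D-1}\le(2H+1)^D$.
\end{proof}

\section{Sensitivity bounds for $(k,C)$-median clustering}
\label{sec:sens}

Let $Q_0$ be an \textbf{$(\alpha,\beta)$-approximation}: a set of at most $\beta k$ centers whose cost $\Delta$ is at most $\alpha\,\cost(Q)$ for every $k$-subset $Q\subseteq C$. Assign each input to a nearest center of $Q_0$, and discard centers that receive nothing. For $b\in Q_0$, let $P_b$ be its cluster, $\mu_b=\mu(P_b)$ its weight, and $r_b=\frac1{\mu_b}\sum_{x\in P_b}\mu(x)\dist(x,b)$ its mean radius. As in~\cite{Nath21}, put
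\begin{equation}
\label{eq:s}
s(p)=\frac{2\alpha\,(2r_b+\dist(p,b))}{\Delta}+\frac4{\mu_b}\quad\text{for }p\in P_b,
\qquad S=\sum_{p\in P}\mu(p)s(p).
\end{equation}
If $\Delta=0$, the first fraction is read as zero.

\begin{lemma}
\label{lem:sens}
We have $4\le S\le6\alpha+4\beta k$, and $\dist(p,Q)\le s(p)\,\cost(Q)$ for every $p\in P$ and every $k$-subset $Q\subseteq C$.
\end{lemma}
\begin{proof}
The bounds on $S$ follow by summing~\eqref{eq:s}, since $\sum_b\mu_br_b=\Delta$. For $p\in P_b$, average the inequality $\dist(p,Q)\le\dist(p,b)+\dist(b,x)+\dist(x,Q)$ over $x\in P_b$ to get
\[
\dist(p,Q)\le\dist(p,b)+r_b+\cost(Q)/\mu_b .
\]
If $\Delta=0$, the first two terms vanish. Otherwise multiply them by $\alpha\,\cost(Q)/\Delta\ge1$.
\end{proof}

\section{Signatures and small covers}
\label{sec:cover}

Fix an integer $J\ge2$, the precision. In this section we may assume $l,m\ge2$, since increasing them only admits more objects. By repeating vertices, we give every input exactly $m$ vertices and every center exactly $l$.

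\paragraph{Marks and signatures.}
Consider an input $p$, a center $c$ and a unit of length $\rho>0$. Let $e$ be an edge of either object, with starting point $o$ and unit direction $\theta$. If $e$ has length zero, take $\theta$ to be a fixed unit vector $\theta_0$. A vertex $v$ is \emph{relevant} to $e$ if it is an endpoint of $e$ or a vertex of the other object. For each such $v$ we lay a ruler on the line $o+\reals\theta$, centered at the projection of $v$. Its \textbf{marks} are
\[
x_{e,v,j}=o+\big(\ip{v-o}{\theta}+j\rho\big)\theta,\qquad j=-J,\dots,J.
\]
The endpoints of $e$ are themselves marks, with $j=0$. The \textbf{signature} of $(p,c,\rho)$ is the list of signs of the quantities
\begin{align}
&\norm{u-v}^2-(h\rho)^2, \label{eq:vertex}\\
&\norm{x_{e,v,j}-v}^2-(h\rho)^2\;=\;\norm{v-o}^2-\ip{v-o}{\theta}^2+(j^2-h^2)\rho^2, \label{eq:near}\\
&\ip{x_{e,v,j}-x_{e,w,j'}}{\theta}\;=\;\ip{v-w}{\theta}+(j-j')\rho. \label{eq:order}
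\end{align}
Here $h\in\{1,\dots,J\}$ and $j,j'\in\{-J,\dots,J\}$. In~\eqref{eq:vertex}, $u$ ranges over the vertices of $c$ and $v$ over those of $p$. In~\eqref{eq:near} and~\eqref{eq:order}, $e$ ranges over the edges of both objects, and $v,w$ over the vertices relevant to $e$. Vertices and edges are labelled by their indices, so the signatures of different centers can be compared. A signature has $O((l+m)^3J^2)$ entries.

\begin{lemma}
\label{lem:marks}
If $(p,c,\rho)$ and $(p,c',\rho')$ have the same signature, then $\min\{J,\dist(p,c)/\rho\}$ and $\min\{J,\dist(p,c')/\rho'\}$ differ by at most $2$.
\end{lemma}
\begin{proof}
We show that for every $h\in\{1,\dots,J\}$,
\[
\dist(p,c)<h\rho\quad\Longrightarrow\quad\dist(p,c')\le(h+1)\rho'.
\]
The lemma follows by taking $h=\lfloor\dist(p,c)/\rho\rfloor+1$ when $\dist(p,c)<J\rho$, and by symmetry.

For the Hausdorff and discrete Fr\'echet distances, keep the same correspondence and use~\eqref{eq:vertex}.

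For the continuous Fr\'echet distance, let primes denote the counterparts in $(p,c',\rho')$ of vertices, edges and marks. By~\eqref{eq:order}, the marks on the line of $e$ have the same order, including ties, as those on the line of $e'$. Linear interpolation thus gives an increasing bijection $\varphi_e$ between the two lines that sends each mark to its counterpart. In particular, it maps $e$ onto $e'$, endpoints to endpoints. Take a traversal of $p$ and $c$ that stays within distance $h\rho$, and apply the maps $\varphi_e$ to both walkers. The result is a traversal of $p$ and $c'$.

By (F1), we need only consider a moment at which one original walker is at a vertex $v$. Say the other is at the point $x$ of the edge $e$. As $\norm{x-v}\le h\rho\le J\rho$, the point $x$ lies between two consecutive marks of the ruler of $v$. Let $y$ be the one nearer to the projection of $v$. Then $\norm{y-v}\le\norm{x-v}\le h\rho$, so $\norm{y'-v'}\le h\rho'$ by~\eqref{eq:near}. The point $\varphi_e(x)$ lies between the counterparts of the two marks, hence within $\rho'$ of $y'$. Therefore $\norm{\varphi_e(x)-v'}\le(h+1)\rho'$.
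\end{proof}

\paragraph{Remark on order.}
The proof of~\cite[Lemma~5]{Nath21} identifies a center by the cells that contain its vertices, in an arrangement of balls and cylinders around the inputs. This does not determine membership in continuous Fr\'echet balls. On a line, take $p=\langle0,10\rangle$ and radius $1$. The centers $\langle0,3,7,10\rangle$ and $\langle0,7,3,10\rangle$ give the same sequence of cells, but their distances from $p$ are $0$ and $2$. The comparisons~\eqref{eq:order} supply the missing information.

\paragraph{Small covers.}
Fix inputs $p_1,\dots,p_a$. Before counting signatures, we reduce the number of parameters of each vertex of a center from $d$ to three.

\begin{lemma}
\label{lem:snap}
There is a family $\mathcal V$ of at most $am(3J)^d$ linear subspaces of $\reals^d$, each of dimension at most $3$, with the following property. For every center $c$ there is a center $\tilde c$, each of whose vertices lies in a member of $\mathcal V$, such that $\dist(c,\tilde c)\le\dist(p_i,c)/J$ for all $i$.
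\end{lemma}
\begin{proof}
Let $W$ be a maximal set of unit vectors with pairwise distances greater than $1/J$. Every unit vector is within $1/J$ of $W$, and comparing volumes of balls gives $|W|\le(2J+1)^d\le(3J)^d$. Let $\mathcal V$ consist of the subspaces spanned by the two endpoints of an edge of some $p_i$ and one vector of $W$.

For a vertex $u$ of $c$, let $y$ be a point nearest to $u$ on the edges of $p_1,\dots,p_a$, and put $r=\norm{u-y}$. By (F2), $r\le\dist(p_i,c)$ for all $i$. For some $w\in W$, the point $y+rw$ is within $r/J$ of $u$, and it lies in a member of $\mathcal V$. Move each vertex in this way and apply (F3).
\end{proof}

\begin{theorem}
\label{thm:cover}
Let $s_1,\dots,s_a>0$. The pairs $(c,\lambda)$ with $c\in C$ and $\lambda>0$ can be divided into $\exp\big(O(dl\log J+l\log(alm))\big)$ classes such that, for every $i$, the value
\[
f_i(c,\lambda)=\min\Big\{1,\frac{\dist(p_i,c)}{\lambda s_i}\Big\}
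\]
varies by at most $4/J$ within each class.
\end{theorem}
\begin{proof}
For each $c$, fix $\tilde c=\langle u_1,\dots,u_l\rangle$ and subspaces $V_t\in\mathcal V$ with $u_t\in V_t$, as in Lemma~\ref{lem:snap}. Classify $(c,\lambda)$ by the list $(V_1,\dots,V_l)$ and the signatures of $(p_i,\tilde c,\lambda s_i/J)$ for $i=1,\dots,a$. Replacing $c$ by $\tilde c$ multiplies $\dist(p_i,c)$ by a factor in $[1-1/J,1+1/J]$, so it changes $f_i$ by at most $1/J$. By Lemma~\ref{lem:marks}, $f_i(\tilde c,\lambda)$ varies by at most $2/J$ within a class. Hence $f_i(c,\lambda)$ varies by at most $4/J$.

To count the classes, fix $(V_1,\dots,V_l)$. The direction $\theta_t$ of the $t$-th edge of $\tilde c$ lies in $V_t+V_{t+1}+\reals\theta_0$. In fixed bases of these spaces, the \emph{block} $(u_t,u_{t+1},\theta_t,\lambda)$ has at most $3+3+7+1=14$ coordinates. List the monomials of degree at most $4$ in the coordinates of each of the $l-1$ blocks. This gives $D=O(l)$ monomials.

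Every quantity in the $a$ signatures is a linear combination of these monomials, with coefficients independent of $(c,\lambda)$. Indeed, for an edge of $p_i$ the direction $\theta$ is a constant, so~\eqref{eq:order} is affine in $u_1,\dots,u_l,\lambda$. Every other quantity is a polynomial of degree at most $4$ in a single block. There are $H=O(a(l+m)^3J^2)$ quantities, so Lemma~\ref{lem:signs} allows at most $(2H+1)^D$ lists of signatures. The number of classes is therefore at most $\big(am(3J)^d\big)^l(2H+1)^D$, which is the claimed bound.
\end{proof}

\section{Sampling the coreset}
\label{sec:coresets}

Fig.~\ref{fig:alg} shows the algorithm. For uniform $\mu$ it is the algorithm of~\cite{Nath21}, with the sample size left as a parameter.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\textit{Input:} $P$, $\mu$, $k$, $l$ and a sample size $a$.
\begin{enumerate}
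\item Find an $(\alpha,\beta)$-approximation $Q_0$, and compute $s$ and $S$ from~\eqref{eq:s}.
\item Draw $p_1,\dots,p_a$ independently from the distribution $q(p)=\mu(p)s(p)/S$.
\item Return $p_1,\dots,p_a$ with the weights $\omega_i=S/(a\,s(p_i))$.
\end{enumerate}
\end{minipage}}
\caption{Sensitivity sampling.}
\label{fig:alg}
\end{figure}

The next lemma turns a small cover into a guarantee for all solutions at once.

\begin{lemma}
\label{lem:sample}
Let $G$ be a non-empty family of functions $P\to[0,1]$, each with mean $1/S$ under $q$. Suppose that for all $p_1,\dots,p_a\in P$ we can divide $G$ into at most $K$ classes, within each of which every value $g(p_i)$ varies by at most $\eps/(16S)$. If $a\ge128\,S\eps^{-2}\log(2K)$ and the $p_i$ are drawn independently from $q$, then with probability at least $1/2$,
\[
Z:=\sup_{g\in G}\Big|\frac Sa\sum_{i=1}^ag(p_i)-1\Big|\le\eps .
\]
\end{lemma}
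\begin{proof}
Let $p'_1,\dots,p'_a$ be a second, independent sample, and let $\sigma_1,\dots,\sigma_a$ be independent uniform signs $\pm1$. The mean of $\frac Sa\sum_ig(p'_i)$ is $1$, and exchanging $p_i$ with $p'_i$ preserves the joint distribution. Hence
\[
\E Z\le\frac Sa\,\E\sup_g\Big|\sum_i\sigma_i\big(g(p_i)-g(p'_i)\big)\Big|
\le\frac{2S}a\,\E\sup_g\Big|\sum_i\sigma_ig(p_i)\Big| .
\]
Condition on $p_1,\dots,p_a$, choose one function from each class, and let $M$ be the maximum of $|\sum_i\sigma_ig(p_i)|$ over the chosen functions. The last supremum is at most $M+a\eps/(16S)$. Every $g\in G$ satisfies
\[
\sum_ig(p_i)^2\le\sum_ig(p_i)\le\nu,\qquad\text{where }\nu=a(1+Z)/S .
\]
For $\tau>0$, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give $e^{\tau\E_\sigma M}\le\E_\sigma e^{\tau M}\le2Ke^{\tau^2\nu/2}$. The best choice of $\tau$ yields $\E_\sigma M\le\sqrt{2\nu\log(2K)}$. Therefore
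\[
\E Z\le\frac\eps8+\sqrt{\frac{8S\log(2K)}a}\;\E\sqrt{1+Z}\le\frac\eps8+\frac\eps4(1+\E Z).
\]
Since $Z$ is bounded and $\eps<1$, this gives $\E Z\le\eps/2$. Now apply Markov's inequality.
\end{proof}

\begin{theorem}
\label{thm:main}
For all $\alpha,\beta\ge1$ there is a constant $A$ such that the following holds under each of the continuous Fr\'echet, discrete Fr\'echet and Hausdorff distances. For every instance of the $(k,C)$-median problem, every $\eps\in(0,1)$ and every integer
\[
a\ge A\,\frac{k^2l}{\eps^2}\Big(d\log\frac{2k}\eps+\log(lm)\Big),
\]
the algorithm in Fig.~\ref{fig:alg} returns an $\eps$-coreset with probability at least $1/2$. In particular, for every $\delta>0$, a sample of size $\Theta\big(\frac{k^3lm^\delta d}{\eps^2}\log\frac{kl}\eps\big)$ suffices, with a constant that depends also on $\delta$.\footnote{As usual, the logarithm in this last expression is read as at least $1$.}
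\end{theorem}
\begin{proof}
A solution of cost zero has cost zero on every sample. For each $k$-subset $Q\subseteq C$ of positive cost, put
\[
g_Q(p)=\frac{\dist(p,Q)}{s(p)\,\cost(Q)} .
\]
By Lemma~\ref{lem:sens}, $g_Q$ takes values in $[0,1]$. Its mean under $q$ is $1/S$, and $\frac Sa\sum_ig_Q(p_i)=\sum_i\omega_i\dist(p_i,Q)/\cost(Q)$. So for the family of all $g_Q$, the event $Z\le\eps$ of Lemma~\ref{lem:sample} says exactly that the output is an $\eps$-coreset.

Given $p_1,\dots,p_a$, apply Theorem~\ref{thm:cover} with $s_i=s(p_i)$ and $J=\lceil64S/\eps\rceil$. For $Q=\{c_1,\dots,c_k\}$ and $\lambda=\cost(Q)$, the bound $g_Q\le1$ gives $g_Q(p_i)=\min_tf_i(c_t,\lambda)$. Classify $Q$ by the classes of $(c_1,\lambda),\dots,(c_k,\lambda)$. Within a class, each $g_Q(p_i)$ varies by at most $4/J\le\eps/(16S)$. The number $K$ of classes satisfies
\[
\log(2K)=O\big(kl\,(d\log J+\log(alm))\big).
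\]

It remains to check the sample size. Write $L=d\log(2k/\eps)+\log(lm)$. Since $S=O(k)$, Lemma~\ref{lem:sample} applies as soon as $a\ge B(L+\log a)$, for a suitable $B=\Theta(k^2l/\eps^2)$. Because $\log a\le\log(2B)+a/(2B)$, it is enough that $a\ge2B(L+\log(2B))$. As $\log(2B)=O(L)$, this proves the first claim. The second follows from $L\le d\log(2kl/\eps)+m^\delta/\delta$.
\end{proof}

\paragraph{Running time.}
Marks, signatures and subspaces occur only in the analysis. The algorithm performs one bicriteria approximation, at most $\beta k|P|$ distance computations and $a$ random draws, as in~\cite{Nath21}.

\section{Conclusion}

Nath's coreset theorem follows from an order-preserving map between rulers, a count of faces in a hyperplane arrangement, and one symmetrization. Two questions remain. Can an equally direct argument give a size nearly linear in $k$, as chaining does in~\cite{CDRSS25}? Can such a size be combined with the additive dependence on $d$ and $\log m$ in Theorem~\ref{thm:main}?

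\begin{thebibliography}{99}\small

\bibitem{AP24} M.~Alishahi and J.~M. Phillips. No dimensional sampling coresets for classification. arXiv:2402.05280, 2024.

\bibitem{AG95} H.~Alt and M.~Godau. Computing the Fr\'echet distance between two polygonal curves. \emph{Int. J. Comput. Geom. Appl.}, 5:75--91, 1995.

\bibitem{BLK17} O.~Bachem, M.~Lucic and A.~Krause. Practical coreset constructions for machine learning. arXiv:1703.06476, 2017.

\bibitem{BCPSS24} N.~Bansal, V.~Cohen-Addad, M.~Prabhu, D.~Saulpic and C.~Schwiegelshohn. Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. arXiv:2405.01339, 2024.

\bibitem{BCJ22} V.~Braverman, V.~Cohen-Addad, S.~H.-C. Jiang, R.~Krauthgamer, C.~Schwiegelshohn, M.~B. Toftrup and X.~Wu. The power of uniform sampling for coresets. In \emph{FOCS}, 2022.

\bibitem{BCDH} F.~Br\"uning, S.-W. Cheng, A.~Driemel and H.~Huang. Solving proximity problems for polygonal shapes via polynomials. arXiv:2308.05998.

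\bibitem{BR21} M.~Buchin and D.~Rohde. Coresets for $(k,\ell)$-median clustering under the Fr\'echet distance. arXiv:2104.09392, 2021.

\bibitem{CH23} S.-W. Cheng and H.~Huang. Curve simplification and clustering under Fr\'echet distance. In \emph{SODA}, 2023. arXiv:2207.07809.

\bibitem{CH24} S.-W. Cheng and H.~Huang. Solving Fr\'echet distance problems by algebraic geometric methods. In \emph{SODA}, 2024. arXiv:2308.14569.

\bibitem{CDRSS25} V.~Cohen-Addad, A.~Draganov, M.~Russo, D.~Saulpic and C.~Schwiegelshohn. A tight VC-dimension analysis of clustering coresets with applications. In \emph{SODA}, 2025. arXiv:2501.06588.

\bibitem{DKS16} A.~Driemel, A.~Krivo\v{s}ija and C.~Sohler. Clustering time series under the Fr\'echet distance. In \emph{SODA}, 2016.

\bibitem{DNPP21} A.~Driemel, A.~Nusser, J.~M. Phillips and I.~Psarros. The VC dimension of metric balls under Fr\'echet and Hausdorff distances. \emph{Discrete Comput. Geom.}, 2021. arXiv:1903.03211.

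\bibitem{FL11} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.

\bibitem{FSS20} D.~Feldman, M.~Schmidt and C.~Sohler. Turning big data into tiny data: constant-size coresets for $k$-means, PCA, and projective clustering. \emph{SIAM J. Comput.}, 49, 2020.

\bibitem{LS10} M.~Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem{Massart00} P.~Massart. Some applications of concentration inequalities to statistics. \emph{Ann. Fac. Sci. Toulouse Math.}, 9:245--303, 2000.

\bibitem{MRSS26} A.~Munteanu, M.~Russo, D.~Saulpic and C.~Schwiegelshohn. Terminal dimension reduction for time series with applications. arXiv:2607.09490, 2026.

\bibitem{Nath21} A.~Nath. Coresets for $k$-median clustering under Fr\'echet and Hausdorff distances. arXiv:2104.12141, 2021.

\bibitem{Rudelson99} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164:60--72, 1999.

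\bibitem{Warren68} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{YY85} A.~C. Yao and F.~F. Yao. A general approach to $d$-dimensional geometric queries. In \emph{STOC}, 1985.

\end{thebibliography}

\end{document}
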